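# Implicit Regularization without Early Stopping: Preconditioned SGD Converges to Oracle Least Squares under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-pass stochastic gradient descent (SGD) on the unpenalized least squares objective with the parametrization $w=u\odot u-v\odot v$. The signal $w^\star\in\mathbb R^d$ is $k$-sparse and is observed through $n\le d$ i.i.d. Gaussian measurements with Gaussian noise. We give a coordinate-wise step size rule that removes the need for early stopping. The algorithm uses a small initialization, clipped residuals, and a vanishing floor and dither.

Suppose that the signal and noise scales are polynomial in $d$ and that $n\gtrsim(k+\sigma^2/w_{\min}^2)\log d+\log^4d$. With high probability, the iterates then *converge to the least squares estimator on the true support*, although interpolating solutions exist. They reach its accuracy in time $\widetilde O(nd)$. Without a condition on $w_{\min}$, they keep the rate $k\sigma^2\log d/n$ forever if $n\gtrsim k^2+\log^4d$.

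The required sample size adapts to the magnitudes of the coefficients. For a family of geometrically decaying signals it matches the information-theoretic limit, including the constant. At that sample size, gradient flow and all symmetric convex penalties have constant relative error.

## 1 Introduction

Sparse linear regression asks for a $k$-sparse vector $w^\star\in\mathbb R^d$ given $y=Xw^\star+\xi\in\mathbb R^n$, where $n\le d$ and the noise has variance $\sigma^2$. The natural benchmark is the *oracle estimator* $\hat w$, which is least squares restricted to the unknown support $S$. Its squared error is about $k\sigma^2/n$.

Explicit regularization approaches this benchmark to different degrees. The lasso finds the support from about $2k\log d$ Gaussian measurements [20], but it shrinks the coefficients. Folded concave penalties can return $\hat w$ itself when the smallest nonzero magnitude $w_{\min}$ is large enough [8].

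Vaškevičius, Kanade and Rebeschini [18] showed that the penalty can be dropped. Under a restricted isometry condition requiring $n\gtrsim k^2\log(d/k)$, gradient descent on $w=u\odot u-v\odot v$ passes through minimax-optimal estimators. With coordinate-wise increasing step sizes it does so in nearly linear time. Their experiments suggest that the method resembles $\ell_0$ regularization and can match $\hat w$.

These good estimators are transient. Gradient flow goes on to interpolate the noise [22], and the increasing step size scheme eventually diverges. We ask whether a gradient method on the unpenalized loss can have the oracle estimator as its *limit*.

### 1.1 Our Contributions

We answer this question positively for Gaussian designs. Our algorithm is a single-sample variant of the preconditioned scheme of [18], with three safeguards described in Section 2. Small coordinates keep a large step size forever, while the step size of fitted coordinates decays. Sampling noise then drives the irrelevant coordinates to zero and leaves the others unbiased in the limit.

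For signal and noise scales polynomial in $d$, we prove the following.

- **Convergence to the oracle.** If $n\gtrsim s\log d+k+\log^4d$, then $w_t\to\hat w$ with high probability (Theorem 1). Here $s\le k+\sigma^2/w_{\min}^2$ is an effective sparsity. Oracle accuracy takes polylogarithmically many passes over the data.
- **Weak signals.** For every $k$-sparse signal and $n\gtrsim k\log d+\log^4d$, the rate $k\sigma^2\log d/n$ holds from a burn-in time up to any prescribed polynomial horizon. It holds forever if also $n\gtrsim k^2$ (Theorem 2).
- **Sample size.** For a family of geometrically decaying signals with $k=d^{o(1)}$, the algorithm attains the information-theoretic threshold. At that sample size, no stopping time for gradient flow and no symmetric convex penalty is consistent (Theorem 3 and Corollary 2).

Implicit bias is usually described as a choice among minimizers of the training loss. The limit here is not a minimizer: its training error is about $\sigma^2$, whereas the minimum is zero.

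### 1.2 Related Work

**Implicit Regularization with Stopping.** The guarantees for noisy data in [18, 24, 13, 21, 6] all rely on a stopping time. Berthier [3] relates that time to the inverse lasso parameter. Zhou and Ge [25] avoid stopping by changing the parametrization so that the interpolator generalizes.

**Gradient Noise.** HaoChen et al. [10] recover sparse signals from noiseless labels by injecting label noise. We borrow their idea of tracking a concave power of the irrelevant coordinates. Label noise is linked to a weighted lasso in [14]. The effect of discrete steps on the selected interpolator is analyzed in [7, 15]. Attraction of large-step SGD to sparse, non-interpolating configurations is studied in [1, 5]. We know of no earlier proof that an unpenalized gradient method converges to the oracle estimator on noisy, underdetermined data.

**Sparse Recovery.** Explicit algorithms are known to benefit from unequal magnitudes. Our $s$ is essentially the inverse of the signal-to-interference ratio of Fletcher, Rangan and Goyal [9]; see also [11, 16]. Our contribution concerns reaching such sample sizes without thresholding or selection. Barriers for convex penalties in the proportional regime appear in [4]. Scaling by the residual norm is borrowed from the square-root lasso [2] and from preconditioned matrix factorization [23]. Comparing an algorithm with its restriction to $S$ follows [17, 20].

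## 2 Model and Algorithms

The entries of $X\in\mathbb R^{n\times d}$ are i.i.d. $N(0,1)$. The noise $\xi\sim N(0,\sigma^2I)$ is independent of $X$, with $\sigma>0$. The vector $w^\star$ is fixed and $1\le k\le n\le d$. We write $x_j$ for rows and $X_i$ for columns. Unmarked norms are Euclidean or operator norms.

**Definition 1 (Effective Sparsity).**
$$s=\max_{i\in S}\ \frac{\sigma^2+\sum_{l:\,|w^\star_l|\le|w^\star_i|}(w_l^\star)^2}{(w_i^\star)^2}.$$

We always have $\sigma^2/w_{\min}^2\le s\le k+\sigma^2/w_{\min}^2$. When the magnitudes are spread out, $s$ can be much smaller than $k$.

**Algorithm 1.** Given $\varepsilon\in(0,1/10]$ and $\Lambda,B,\alpha>0$, set
$$\rho=\sqrt{8(1+\varepsilon)\Lambda/n},\qquad B_t=B+t^{2/3},\qquad \alpha_t=\alpha(t+1)^{-20/\varepsilon}.$$
Let $g_t,g_t'$ be independent and uniform on $[0,1]$. Start from $u_0=v_0=\alpha\mathbf 1$ and write $w_t=u_t\odot u_t-v_t\odot v_t$. At step $t=0,1,\dots$:

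1. If $n$ divides $t$, set $\hat R=\|y-Xw_t\|/\sqrt n+\alpha_tg_t'$.
2. Draw $j$ uniformly from $\{1,\dots,n\}$. Let $r$ be $y_j-\langle x_j,w_t\rangle+\alpha_tg_t$, clipped to $[-\Lambda\hat R,\Lambda\hat R]$.
3. For every $i$, set
$$z_i=\frac{X_{ji}\,r}{\hat R/\rho+B_t(u_{t,i}^2+v_{t,i}^2)},\qquad
\begin{aligned}u_{t+1,i}&=\max\{u_{t,i}(1+z_i),\alpha_{t+1}\},\\ v_{t+1,i}&=\max\{v_{t,i}(1-z_i),\alpha_{t+1}\}.\end{aligned}$$

Step 3 is a gradient step in $(u,v)$ on $(y_j-\langle x_j,w\rangle)^2$, with step size $\frac14\big(\hat R/\rho+B_t(u_i^2+v_i^2)\big)^{-1}$ for coordinate $i$. As in Algorithm 2 of [18], small coordinates take longer steps as the error falls. The amortized cost of a step is $O(d)$.

The three safeguards are as follows.

- *Clipping* keeps each relative change small.
- The *floor* $\alpha_t$ pushes weights away from zero, so that they can grow quickly when needed.
- The *dither* $\alpha_tg_t$, $\alpha_tg_t'$ is a vanishing perturbation used in a coupling argument.

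Put $V=1+\sigma+\|w^\star\|$ and $L=\log(V/\alpha)$. Throughout, $C$ is a sufficiently large constant depending only on $\varepsilon$. We require
$$\Lambda\ge\log(dB^7),\qquad \alpha\le e^{-10\Lambda/\varepsilon}\sigma/V,\qquad B\ge Cn(\Lambda^5+L),\tag{1}$$
and we define the burn-in time $T_0=BL^3$.

We say that the *scales are polynomial* if $V,1/\sigma\le d^{O(1)}$. In that case (1) can be met with $\Lambda,L=O(\log d)$ and $B=O(n\log^5d)$. This choice uses only the polynomial bounds and needs no knowledge of $k$, $s$ or $\sigma$.

## 3 Main Results

**Theorem 1 (Convergence to the Oracle).** Assume (1) and
$$n\ge 2(1+5\varepsilon)\,s\Lambda+C\,(k+s\log n+\Lambda^4).\tag{2}$$
With probability $1-O(1/n)$, Algorithm 1 satisfies, simultaneously for all $t\ge T_0$,
$$\|w_t-\hat w\|^2\lesssim\frac{k\sigma^2}{\max\{n\Lambda,\ t^{1/3}\}},\qquad \max_{i\notin S}|w_{t,i}|\le\alpha_t .$$
In particular, $w_t\to\hat w$ as $t\to\infty$.

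**Corollary 1 (Oracle Accuracy in Nearly Linear Time).** Suppose that the scales are polynomial and that $n\gtrsim(k+\sigma^2/w_{\min}^2)\log d+\log^4d$. Choose the parameters as above. With probability $1-O(1/n)$, every iterate after the first $O(nd\log^8d)$ operations satisfies
$$\|w_t-w^\star\|\le\|\hat w-w^\star\|+O\Big(\sigma\sqrt{k/(n\log d)}\Big).$$

This follows from Theorem 1 and the upper bound on $s$. Since $\mathbb E\|\hat w-w^\star\|^2=k\sigma^2/(n-k-1)$, the second term is of lower order. The corresponding result in [18] gives $k\sigma^2\log k/n$ at a tuned time, from a sample size quadratic in $k$.

The next result allows arbitrarily small coefficients. Let
$$W=\sum_{i:\,|\hat w_i|\le3\sigma\sqrt{\Lambda/n}}\hat w_i^2,\qquad T=\frac{e^\Lambda}{dB}\ge B^6.$$

**Theorem 2 (No Overfitting for Weak Signals).** Assume (1) and $n\ge C(k\Lambda+\Lambda^4)$. With probability $1-O(1/n)$, for all $T_0\le t\le T$,
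$$\|w_t-\hat w\|^2\lesssim \frac{k\sigma^2}{n\Lambda}+W,\qquad \|w_t-w^\star\|^2\lesssim\frac{k\sigma^2\Lambda}{n},\qquad \max_{i\notin S}|w_{t,i}|\le\alpha_t.$$
If also $n\ge Ck^2$, the same holds for all $t\ge T_0$.

For polynomial scales, taking $\Lambda$ to be a large multiple of $\log d$ makes $T$ exceed any prescribed polynomial. The resulting rate is minimax optimal when $k\le d^{1-c}$ for a constant $c>0$.

We now compare with a class containing both convex regularization and early-stopped gradient flow.

**Definition 2.** A vector $w$ is *aligned* if $w=0$, or if there is $\theta\ne0$ such that $|\langle X_i,\theta\rangle|<|\langle X_l,\theta\rangle|$ implies $|w_i|\le|w_l|$.

Appendix B shows that the following vectors are aligned.

- Every point of the gradient flow on $(u,v)$ started at $u_0=v_0=\alpha\mathbf 1$, for any $\alpha$.
- Every minimizer of $F(Xw)+\Omega(w)$. Here $F$ is arbitrary, and $\Omega:\mathbb R^d\to\mathbb R$ is convex, invariant under permutations and sign changes, and minimized only at $0$. Both may depend on the data.

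**Theorem 3 (Aligned Estimators).** Fix $\varepsilon\in(0,1/10]$ and let $n\to\infty$ with $k\le n\le\sqrt d$. Put
$$m=\Big\lceil\frac{(1+\varepsilon)(\sqrt n+\sqrt k)^2}{2\log(d/n)}\Big\rceil.$$
With probability tending to one, every aligned $w$ satisfies
$$\|w-w^\star\|^2\ge(1-o(1))\sum_{i>m}|w^\star|_{(i)}^2,$$
where $|w^\star|_{(i)}$ is the $i$th largest magnitude.

**Corollary 2 (Geometric Signals).** Let $\sigma=1$, $q=(1+P)^{1/k}$ and $|w^\star|^2_{(i)}=(q-1)q^{k-i}$ for $i\le k$, so that $\|w^\star\|^2=P$. Let $d\to\infty$. The statements about Algorithm 1, with suitable parameters, and about aligned vectors hold with probability tending to one.

(a) Suppose that $\log^4d\le k=d^{o(1)}$, $P\to\infty$ and $P=d^{o(1)}$. Let $n=\lceil 2ak\log d/\log(1+P)\rceil$ for a constant $a>0$.

- If $a<1$, no estimator recovers a uniformly placed support with probability tending to one.
- If $a>1$, Algorithm 1 converges to $\hat w$, while every aligned $w$ has $\|w-w^\star\|^2\ge(e^{-a}-o(1))P$.

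(b) Suppose that $P=d$, $\log^4d\le k\le d^{1/3}$ and $n=\lceil C'k\rceil$ for a large absolute constant $C'$. Algorithm 1 reaches relative squared error $O(1/d)$. Every aligned vector has relative squared error at least a positive constant.

## 4 Proof Sketch

This section gives intuition only. The proofs are in the appendix.

**Sampling Noise as a Threshold.** Let $e$ be the residual vector and $R=\|e\|/\sqrt n$. For a small coordinate, $z_i\approx\rho X_{ji}e_j/R$, so
$$\mathbb E\log(1\pm z_i)\approx\pm\rho\,\frac{\langle X_i,e\rangle}{nR}-\frac{\rho^2}{2}.$$
The coordinate grows only if its correlation with the residual exceeds $\rho/2$ in absolute value. We choose $\rho/2$ just above $\sqrt{2\Lambda/n}$, which bounds the spurious correlations. The term $-\rho^2/2$ comes from sampling. With full gradients, any nonzero correlation makes $u_i$ or $v_i$ grow.

**Successive Fitting.** Once $|w_i|\gg R/(\rho B_t)$, coordinate $i$ follows ordinary linear SGD with step size about $2/B_t$, and the shrinkage disappears. Fitting it lowers $R$, and hence the threshold for the other coordinates. Condition (2) ensures that this cascade continues until all of $S$ is fitted. One potential function tracks both regimes.

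**Reuse of the Data.** The residual depends on every column, so spurious correlations need care. We first analyze a process whose residuals ignore the coordinates outside $S$. In that process those coordinates stay far below the dither. It can therefore be coupled with Algorithm 1 so that the two agree *exactly and for all time*, with high probability.

## 5 Further Improvements

Our proof uses independence of the columns and does not cover general restricted isometry or correlated designs. We do not know whether the safeguards can be removed, or whether $n\gtrsim k^2$ is needed for the infinite horizon in Theorem 2. The logarithmic factors and the exponent in $t^{1/3}$ have not been optimized, and we report no experiments.

## Appendix A: Proofs of Theorems 1 and 2

### A.1 Conventions

In this appendix $O(\cdot)$ hides absolute constants. Given $\varepsilon$, choose $\nu$ so that $\omega=\sqrt\nu$ is a sufficiently small multiple of $\varepsilon^2$. Then choose $C_1$ large in terms of $\nu$, and finally $C$ large in terms of $C_1$.

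Both theorems assume $n\ge C(k+\Lambda^4)$. Also, $\Lambda\ge\log B$ is as large as needed. Set
$$K=2\sqrt\Lambda,\qquad\Lambda_t=\Lambda+\log(t+1),\qquad Q_t=\max\{n\Lambda,t^{1/3}\}.$$
Then
$$B_t\ge C_1(\Lambda_t^4Q_t+nL),\qquad K\Lambda\rho\le6\Lambda^2/\sqrt n\le\nu.\tag{3}$$
For the first inequality, if $t^{1/3}\le n\Lambda$, then $\Lambda_t\le2\Lambda$ and (1) applies. Otherwise $t^{1/3}\ge C\Lambda^5$, which gives $t^{1/3}\ge C_1\Lambda_t^4$.

We have $\alpha_t\le\min\{1,\sigma\}e^{-100\Lambda}(t+1)^{-200}$, whereas $d,B_t,Q_t\le e^\Lambda(t+1)$. We call a term *negligible* when these inequalities bound it.

Let $Z=X_S$, $\Sigma=Z^\top Z/n$, $\hat\xi=y-X\hat w$ and $\hat\sigma=\|\hat\xi\|/\sqrt n$. Note that $Z^\top\hat\xi=0$. Let $Y$ be the matrix with entries $Z_{ji}^2-1$.

**Lemma 1.** With probability $1-O(1/n)$:

(a) $\max_{j,i}|X_{ji}|\le K$ and $\|\hat\xi\|_\infty\le K\sigma$.

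(b) $\|\Sigma-I\|\le\nu$, $|\hat\sigma-\sigma|\le\nu\sigma$, $\|\hat w-w^\star\|\le\sigma$, and $\|\hat w-w^\star\|_\infty\le3\sigma\sqrt{\log n/n}$.

(c) Every submatrix $Z_J$ with at most $n/\Lambda$ rows has $\|Z_J\|\le\nu\sqrt n$.

(d) $\|Y\|=O(K\sqrt n)$, and $\sum_jZ_{ji}^2\hat\xi_j^2\le(1+O(\nu))n\sigma^2$ for all $i\in S$.

*Proof.* Given $Z$, the vectors $\hat\xi$ and $(\hat w-w^\star)_S$ are centered Gaussian. The first has covariance $\sigma^2$ times a projection of rank $n-k$, and the second has covariance $\sigma^2\Sigma^{-1}/n$. Thus (a) and (b) are standard Gaussian tail and singular value bounds [19].

For (c), use $\mathbb P(\|Z_J\|>\sqrt{|J|}+\sqrt k+x)\le e^{-x^2/2}$ with $x=\nu\sqrt n/2$, and a union bound over at most $(e\Lambda)^{n/\Lambda}$ sets.

For (d), the variables $\min\{Z_{ji}^2,K^2\}\le K|Z_{ji}|$ are independent. They have sub-Gaussian norm $O(K)$ and mean $1-O(e^{-\Lambda})$. The operator norm bound for sub-Gaussian matrices [19, Theorem 4.4.5] and (a) give the first claim. Given $Z$, the quantity $(\sum_jZ_{ji}^2\hat\xi_j^2)^{1/2}$ is $K$-Lipschitz in $\xi$ and has mean at most $\sigma\|Z_i\|$. Gaussian concentration gives the second claim. ∎

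### A.2 The Restricted Process

The *restricted process* is Algorithm 1 with $Xw_t$ replaced by $Zw_{t,S}$ in Steps 1 and 2. It still updates all $d$ coordinates. Its residuals and its coordinates in $S$ do not depend on $X_{S^c}$. Until Section A.5 we study this process on the event of Lemma 1.

Write
$$h=w_{t,S}-\hat w_S,\qquad H_t=\|h\|,\qquad e=\hat\xi-Zh,\qquad R_t^2=\|e\|^2/n=\hat\sigma^2+h^\top\Sigma h.$$
Let $\beta=\hat R/\rho$ and $m_i=u_i^2+v_i^2$, and let $x$ be the sampled row. The symbol $\mathbb E_t$ averages over $j$ and $g_t$, given the data, the past and the current $\hat R$.

By (3), $|z_i|\le K\Lambda\rho\le\nu$. Also $|z_i|m_i\le K\Lambda\hat R/B_t$. Before the floor is applied, one step changes the coordinates by
$$\delta w_i=2z_im_i+z_i^2w_i,\qquad \delta m_i=2z_iw_i+z_i^2m_i,\qquad|\delta w_i|\le3|z_i|m_i.\tag{4}$$
The floor raises each of $u_i^2,v_i^2$ by at most $\alpha_t^2$.

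Call $t$ *regular* if $|\hat R-R_t|\le\nu R_t$. Since $\sqrt kR_t=O(\sqrt{Q_t})\max\{H_t,\sigma\sqrt{k/Q_t}\}$, equations (3) and (4) give, at regular times,
$$|H_{t+1}-H_t|\le\omega\max\{H_t,\sigma\sqrt{k/Q_t}\}.\tag{5}$$

**Lemma 2.** With probability $1-O(1/n)$, all times are regular.

*Proof.* Consider the $n$ steps following a refresh at time $t$. During them, $\hat R\ge\hat\sigma$ is fixed. We bound the cumulative change of $w_S$ using (4).

- We have $\|\mathbb E[rx_S]\|\le2\Lambda\hat R$ at each step. So the conditional means of $(2z_im_i)_{i\in S}$ contribute at most $4n\Lambda\hat R/B_t$.
- The maximal Azuma inequality bounds their centered partial sums by $O(K\Lambda\sqrt{n\Lambda_t}\,\hat R/B_t)$ in every coordinate, except with probability $2ke^{-2\Lambda_t}$.
- The terms $z_i^2w_i$ contribute at most $n\sqrt k\,(6\Lambda^2/\sqrt n)K\Lambda\hat R/B_t$.
- The floor is negligible.

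Apart from negligible terms, the total is $O(n\Lambda_t^4/B_t)\hat R$. By (3), the displacement is therefore at most $\nu\hat R/10$. The residual norm $R$ is $2$-Lipschitz in $w_S$, and the dither in $\hat R$ is negligible, so these $n$ times are regular. The failure probabilities sum to $O(1/n)$. ∎

**Lemma 3.** At a regular time, for every $c\in[0,\infty)^S$,
$$\|\mathbb E_t[rx_S]+h\|=O(\nu H_t+\alpha_t),\qquad\mathbb E_tr^2=(1+O(\nu))R_t^2,$$
$$\mathbb E_t\Big[r^2\sum_{i\in S}c_ix_i^2\Big]\le(1+O(\nu))R_t^2\|c\|_1+O(\nu)\,\beta\,(H_t+\alpha_t)\|c\|.$$

*Proof.* By Markov's inequality, $J=\{j:|e_j|>\Lambda\hat R\}$ has at most $n/\Lambda$ elements. Since $\|\hat\xi\|_\infty\le\Lambda\hat R$, clipping changes $e_j$ by at most $|(Zh)_j|\mathbf 1_{j\in J}$. Lemma 1(c) therefore gives
$$(\mathbb E_t(r-e_j)^2)^{1/2}\le\nu H_t+\alpha_t.$$
Together with $\mathbb E_t[e_jx_S]=-\Sigma h$ and Cauchy–Schwarz, this proves the first two claims.

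For the third, write
$$r^2\sum_ic_ix_i^2=r^2\|c\|_1+\hat\xi_j^2(Yc)_j+(r^2-\hat\xi_j^2)(Yc)_j .$$
By Lemma 1(b,d), the middle term has mean at most $O(\nu)\sigma^2\|c\|_1$. Also,
$$|r^2-\hat\xi_j^2|\le2\Lambda\hat R\,(|(Zh)_j|+\alpha_t).$$
So the last term has mean $O(K\Lambda\hat R)(H_t+\alpha_t)\|c\|$. Finally, $K\Lambda\hat R\le\nu\beta$ by (3). ∎

### A.3 Convergence on the Support

Fix a time $t_0$ and denote the values of $H_t,R_t,B_t,Q_t$ at that time by $\bar H,\bar R,\bar B,\bar Q$. Set
$$\bar\beta=\bar R/\rho,\qquad\lambda=(1+\varepsilon)\rho\bar R/2,\qquad G=\{i\in S:|\hat w_i|\ge\lambda\}.$$

**Lemma 4 (Descent).** Suppose that $H_t\le2V$ for all $t\le t_0$, that $\bar H^2\ge k\sigma^2/\bar Q$, and that
$$\|\hat w_{S\setminus G}\|^2\le(1-\varepsilon/2)\bar H^2.\tag{6}$$
With conditional probability at least $1-e^{-2\Lambda_{t_0}}$, one of the following holds. Either an irregular time occurs, or $H_t$ falls below $(1-\omega)\bar H$ within $N=\lceil4\bar B/\varepsilon^2\rceil$ steps without first exceeding $(1+\omega)\bar H$.

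*Proof.* Stop at the first time that is irregular, has $|H_t-\bar H|>\omega\bar H$, or equals $t_0+N$. Before stopping,
$$R_t=(1+O(\omega))\bar R,\qquad\beta=(1+O(\omega))\bar\beta,\qquad\bar B\le B_t\le(1+\nu)\bar B.$$
We also use
$$k\bar R^2=O(\bar Q\bar H^2),\qquad\bar\beta\le n\lambda.\tag{7}$$
By flipping column signs and exchanging $u_i$ with $v_i$, we may assume $c_i:=\hat w_i>0$ for $i\in S$. We omit the index $i$ in computations for a single coordinate.

*Step 1: the potential.* Let $\Phi=\sum_{i\in S}\phi_i$, where
$$\phi_i=\begin{cases}\bar Bh^2/2+\bar\beta D,\quad D=m-c-c\log(u^2/c),& i\in G,\\[2pt] \bar B\psi(w),\quad\psi(w)=\int_c^w\big(a-\min\{c,|a|/\nu\}\big)\,da,& i\notin G.\end{cases}$$
We have $D\ge0$. Direct inspection gives the following properties of $\psi$.

- $(1-3\nu)h^2/2\le\psi(w)\le h^2/2$.
- $\psi'$ is $(2/\nu)$-Lipschitz and $\psi'(0)=0$.
- $\psi'(w)=\chi h$ with $\chi\in[0,1]$, and $\chi=1$ when $|w|\ge\nu c$.

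Hence $\Phi_t\ge(1-3\nu)\bar BH_t^2/2$ at all times. We claim that
$$\Phi_{t_0}\le(1+O(\nu))\bar B\bar H^2/2.\tag{8}$$

Let $M$ be the largest value of $u$ or $v$ up to time $t_0$. The product $uv$ can increase only when one factor is set to the floor, so $uv\le\alpha M$. Since $|w|\le3V$, we get $M^2\le3V+\alpha M$, and hence $M\le3V$. Thus
$$\mu:=\min\{u^2,v^2\}\le3\alpha V\le3\sigma e^{-100\Lambda}.$$

Let $i\in G$, so that $\mu\le c$. There are two cases.

- If $w\ge c/2$, then $v^2=\mu$ and $u^2=w+\mu$. The inequality $a-1-\log a\le2(a-1)^2$ for $a\ge1/2$ gives $D\le4h^2/c+5\mu$.
- If $w<c/2$, then $|h|\ge\max\{c/2,|w|\}$ and $D\le|h|+2\mu+c\log(V/\alpha_{t_0}^2)$.

In both cases $D=O(L+\Lambda_{t_0}/\varepsilon)h^2/\lambda+O(\mu)$. By (3) and (7), $\bar\beta\sum_GD\le\nu\bar B\bar H^2$. This proves (8).

*Step 2: coordinates in $G$.* Use (4) and the bound $-2\log(1+z)\le-2z+(1+\nu)z^2$. Before the floor,
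$$\delta\phi\le2zh(\bar Bm+\bar\beta)+z^2\big(\tfrac{11}2\bar Bm^2+\bar\beta m\big)+cz^2\big((1+\nu)\bar\beta-\bar Bw\big).$$
The first term is $2\theta_ih_ix_ir$, with
$$\theta_i=\frac{\bar Bm+\bar\beta}{B_tm+\beta}=1+O(\omega).$$
The second term is at most $6x_i^2r^2/\bar B$. The third is nonpositive outside
$$I=\{i\in G:w_i<2\bar\beta/\bar B\},$$
and on $I$ it is at most $(1+O(\omega))c_ix_i^2r^2/\beta$.

By (3) and (7), $|h_i|\ge(1-\nu)c_i$ on $I$. Therefore
$$\|c_I\|=O(\bar H),\qquad\|c_I\|_1\le(1+O(\nu))\|h_G\|^2/\lambda.\tag{9}$$

*Step 3: coordinates outside $G$.* By (4) and the properties of $\psi$,
$$\delta\phi\le2\theta_ih_ix_ir+\frac{11x_i^2r^2}{\nu\bar B},\qquad\theta_i=\frac{\chi\bar Bm}{B_tm+\beta}\in[0,1].$$
If $|w|<\nu c$, then $h^2\le(1+\nu)^2c^2$. Otherwise,
$$1-\theta_i\le\nu+\min\{1,\beta/(\bar B|w|)\},\qquad h^2\le c^2+|w|(3c+|h|).$$
In either case,
$$(1-\theta_i)h^2\le(1+\nu)^2c^2+\nu h^2+(\beta/\bar B)(3c+|h|).$$
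By (3) and (7), $\beta\sqrt k/\bar B\le\nu\bar H$. Summing and using (6) gives
$$\sum_{S\setminus G}\theta_ih_i^2\ge\|h_{S\setminus G}\|^2-(1-\varepsilon/2+O(\nu))\bar H^2.\tag{10}$$

*Step 4: the drift.* The terms proportional to $x_i^2r^2/\bar B$ sum to $O(k\Lambda^3\bar R^2/(\nu\bar B))\le\nu\bar H^2$. The floor adds $O(k(\bar B\bar H+\bar\beta)\alpha_t^2)$ at most, which is negligible. Thus $\Phi_{t+1}-\Phi_t\le A_t+2\nu\bar H^2$, where
$$A_t=2r\sum_S\theta_ih_ix_i+(1+O(\omega))\frac{r^2}\beta\sum_Ic_ix_i^2 .$$
The weights $\theta_i$ and the set $I$ are determined before the sample is drawn. Lemma 3, (9) and the identity $\rho\bar R/\lambda=2/(1+\varepsilon)$ give
$$\begin{aligned}\mathbb E_tA_t&\le-2\|h_G\|^2-2\sum_{S\setminus G}\theta_ih_i^2+\frac2{1+\varepsilon}\|h_G\|^2+O(\omega)\bar H^2\\&\le-\varepsilon\Big(\|h_G\|^2+\sum_{S\setminus G}\theta_ih_i^2\Big)+O(\omega)\bar H^2\\&\le-\big(\varepsilon^2/2-O(\omega)\big)\bar H^2,\end{aligned}$$
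where the last line uses (10).

*Step 5: concentration.* By (7) and (9),
$$|A_t|=O(K\Lambda\sqrt k\,\bar R\bar H)=O\big(\Lambda^{3/2}\bar Q^{1/2}\big)\bar H^2.$$
The maximal Azuma inequality and (3) bound all stopped sums of $A_t-\mathbb E_tA_t$ by $\nu\bar B\bar H^2$, except with probability $e^{-2\Lambda_{t_0}}$. On this event, up to and including the stopping time,
$$(1-3\nu)\frac{\bar BH_t^2}2\le\Phi_t\le(1+O(\nu))\frac{\bar B\bar H^2}2-(t-t_0)\frac{\varepsilon^2\bar H^2}4 .$$
This excludes $H_t>(1+\omega)\bar H$. It also excludes $t=t_0+N$, where the right side is negative. ∎

Define $\Delta_t^2=k\sigma^2/Q_t$ in the setting of Theorem 1, and $\Delta_t^2=k\sigma^2/Q_t+2W$ in that of Theorem 2. In both settings $\Delta_t$ is nonincreasing and at most $\sigma$, since $W\le9k\sigma^2\Lambda/n$.

**Lemma 5.** With probability $1-O(1/n)$, we have $H_t=O(\Delta_t)$ for all $t\ge T_0$.

*Proof.* We first show that $\bar H\ge\Delta_{t_0}$ implies (6).

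In the setting of Theorem 1, condition (2) and Lemma 1(b) give $|\hat w_i/w_i^\star-1|\le\nu$ on $S$. If $G=S$, there is nothing to prove. Otherwise, apply Definition 1 to the largest true magnitude in $S\setminus G$:
$$\sigma^2+\|w^\star_{S\setminus G}\|^2\le\frac{s\lambda^2}{(1-\nu)^2}\le\frac{(1+\varepsilon)^3}{1+5\varepsilon}(1+O(\nu))(\sigma^2+\bar H^2).$$
Since $(1+\varepsilon)^3/(1+5\varepsilon)\le1-\varepsilon$, we obtain (6).

In the setting of Theorem 2, $\lambda^2\le3\Lambda(\sigma^2+\bar H^2)/n$. If $\bar H\le\sigma$, then $\|\hat w_{S\setminus G}\|^2\le W\le\bar H^2/2$. If $\bar H>\sigma$, then $\|\hat w_{S\setminus G}\|^2\le k\lambda^2\le\bar H^2/2$.

Now work on the event that all times are regular and that Lemma 4 succeeds at every time satisfying its hypotheses. This event has probability $1-O(1/n)$.

Suppose that $H_{t_1}\le b$ and $\Delta_{t_1}\le b\le V$. By (5), any later upcrossing of $b$ lands at or below $(1+\omega)b$. Lemma 4 then returns $H_t$ below $b$ before it can exceed $(1+\omega)^2b\le2b$.

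Apply this observation first with $t_1=0$ and $b=V$, using $H_0=\|\hat w\|\le V$. Induction over upcrossings shows that $H_t\le2V$ always. Hence the first hypothesis of Lemma 4 always holds.

Finally, fix $t\ge T_0$ and let $b=\Delta_{\lceil t/2\rceil}$. Starting at time $\lceil t/2\rceil$, at most $O((L+\log t)/\omega)$ applications of Lemma 4 bring $H$ to level $b$ or below. Each takes $O(B_t/\varepsilon^2)$ steps. Since $t\ge BL^3$ and $L\ge\log B$, they finish before time $t$. Thus $H_t\le2b=O(\Delta_t)$. ∎

### A.4 Coordinates outside the Support

Let $\mathcal T$ be the set of all times in Theorem 1 and in the last assertion of Theorem 2. For the first assertion of Theorem 2, let $\mathcal T=\{t:t\le T\}$. Put
$$p=\varepsilon/4,\qquad U_t=\alpha_t\big(e^\Lambda(t+1)^2\big)^{1/p}.$$
By (1),
$$U_t^2\le\alpha_t\,e^{-20\Lambda}(t+1)^{-40}.\tag{11}$$

**Lemma 6.** With probability $1-O(1/n)$, we have $u_{t,i},v_{t,i}\le U_t$ for all $i\notin S$ and $t\in\mathcal T$.

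*Proof.* We first show that, with probability $1-O(1/n)$, for all such $i$ and $t$,
$$|\mathbb E_t[x_ir]|\le(1+O(\nu))\hat R\sqrt{2\Lambda/n},\qquad\mathbb E_t[x_i^2r^2]\ge(1-O(\nu))\hat R^2.\tag{12}$$

Let $f,q\in\mathbb R^n$ be independent of $X_i$, with $q_j\ge f_j^2$. The Gaussian tail bound and [12, Lemma 1] give, except with probability $3e^{-\Lambda}$,
$$\Big|\sum_jX_{ji}f_j\Big|\le\sqrt{2\Lambda\|q\|_1},\qquad\sum_jX_{ji}^2q_j\ge\|q\|_1-2\sqrt\Lambda\,\|q\|.\tag{13}$$

*Times $t\le T$.* Let $f_j$ and $q_j$ be the means of $r$ and $r^2$ over the dither when row $j$ is drawn. They are independent of $X_i$ by construction of the restricted process. A union bound, taken before conditioning on any event, gives (13) for all $i\notin S$ and $t\le T$ except with probability $6/B$.

We have $q_j\le\Lambda^2\hat R^2$. At regular times, Lemma 3 gives $\|q\|_1=(1+O(\nu))n\hat R^2$. Since $n\ge C\Lambda^4$, (12) follows.

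*Times $t>T$ in $\mathcal T$.* Lemma 5 gives
$$(k+\Lambda^2)H_t^2\le\nu^2\sigma^2\Lambda.\tag{14}$$
In Theorem 1 this uses $Q_t\ge B^2$. In Theorem 2 it uses $H_t^2=O(k\sigma^2\Lambda/n)$ and $n\ge C\max\{k^2,\Lambda^4\}$.

It follows that $\hat R=(1+O(\nu))\sigma$. No residual is clipped, because $\|Zh\|_\infty\le K\sqrt kH_t\le2\nu\sigma\Lambda$. Hence
$$r=\hat\xi_j-(Zh)_j+\alpha_tg_t.$$
With probability $1-O(1/n)$, every $i\notin S$ satisfies (13) for $f_j=\hat\xi_j$ and $q_j=\hat\xi_j^2$, and also satisfies $\|Z^\top X_i\|=O(\sqrt{n(k+\Lambda)})$. These events do not depend on $t$.

By (14), the term $Zh$ changes $\mathbb E_t[x_ir]$ by $O(\nu\sigma\sqrt{\Lambda/n})$. It changes $(\mathbb E_t[x_i^2r^2])^{1/2}$ by at most $2KH_t=O(\nu\sigma)$. The dither is negligible. This proves (12).

*Contraction.* Condition on $(X,\xi)$ satisfying Lemma 1 and fix $i\notin S$. Let $\tau$ be the first time that is irregular, violates (12), or has $\max\{u_{t,i},v_{t,i}\}>U_t$.

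For $t<\tau$, the quantity $B_tm_i$ is negligible compared with $\beta$. So $z_i=\gamma x_ir$, where $\gamma=(1+O(\nu))\rho/\hat R$ is determined before the sample is drawn. By (12),
$$\mathbb E_tz_i^2\ge(1-O(\nu))\rho^2,\qquad|\mathbb E_tz_i|\le\frac{1+O(\nu)}{2\sqrt{1+\varepsilon}}\,\mathbb E_tz_i^2 .$$
For $|z|\le\nu$, Taylor's theorem gives
$$(1+z)^p\le1+pz-(1-2\nu)p(1-p)z^2/2.$$
Moreover, $1-p-(1+\varepsilon)^{-1/2}\ge0.21\varepsilon$. Consequently,
$$\mathbb E_t(1\pm z_i)^p\le1-\frac{\varepsilon^2\Lambda}{10n}\le1-\frac1n .$$

Thus $a_t=\mathbb E[u_{t,i}^p\mathbf 1_{\tau\ge t}]$ satisfies $a_{t+1}\le(1-1/n)a_t+\alpha_{t+1}^p$. Since $\alpha_t^p=\alpha^p(t+1)^{-5}$, we have $\alpha_{t-l}^p\le(l+1)^5\alpha_t^p$. Therefore
$$a_t\le\alpha_t^p\sum_{l\ge0}(l+1)^5(1-1/n)^l\le120n^6\alpha_t^p .$$
Markov's inequality gives
$$\mathbb P(\tau=t,\ u_{t,i}>U_t)\le120n^6e^{-\Lambda}(t+1)^{-2}.$$
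The same bound holds for $v$. Summing over $t$ and $i$ gives $O(1/n)$, because $e^\Lambda\ge dB^7$. The other two reasons for stopping within $\mathcal T$ have already been excluded with probability $1-O(1/n)$. ∎

### A.5 Coupling with Algorithm 1

Condition on $(X,\xi)$ satisfying Lemma 1. Suppose that the two processes agree at time $t$ and that their weights outside $S$ are at most $U_t$. Their residuals on any row then differ by at most $KdU_t^2$. The same holds for their root mean square residuals.

Two uniform distributions on intervals of length $\alpha_t$, shifted by $b$, have total variation distance at most $|b|/\alpha_t$. Use the same row in both processes and maximally couple the dithered quantities. The values of $\hat R$ and $r$, and hence the next states, agree except with probability $2KdU_t^2/\alpha_t$.

By (11), these probabilities sum to $O(1/n)$ over all $t\ge0$. Together with Lemma 6, this shows that the processes agree throughout $\mathcal T$ with probability $1-O(1/n)$.

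Lemmas 5 and 6 therefore hold for Algorithm 1 on $\mathcal T$. Outside $S$ we have $|w_{t,i}|\le U_t^2\le\alpha_t$, which contributes negligibly to the error. This proves Theorem 1 and the first and third bounds of Theorem 2. The remaining bound follows from $W\le9k\sigma^2\Lambda/n$ and Lemma 1(b). ∎

## Appendix B: Proofs of Theorem 3 and Corollary 2

**The Two Aligned Families.** Integrating the gradient flow of $\|y-Xw\|^2/n$ in $(u,v)$ gives
$$w_t=2\alpha^2\sinh(X^\top\theta_t),\qquad\theta_t=\frac8n\int_0^t(y-Xw_{t'})\,dt'.$$
This vector is aligned.

A minimizer $w$ of $F(Xw)+\Omega(w)$ minimizes $\Omega$ over $\{w':Xw'=Xw\}$. Hence $X^\top\theta\in\partial\Omega(w)$ for some $\theta$. If $\theta=0$, then $w=0$.

Otherwise put $g=X^\top\theta$. Form $w'$ by exchanging the magnitudes of coordinates $i,l$ and giving them the signs of $g_i,g_l$. Since $\Omega(w')=\Omega(w)$, we have $\langle g,w'-w\rangle\le0$. This implies
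$$(|g_l|-|g_i|)(|w_i|-|w_l|)\le0,$$
so $w$ is aligned.

**Proof of Theorem 3.** Let $b^2=2(1-\varepsilon/2)\log(d/n)$. For a fixed unit vector $\theta$, the number of $l\notin S$ with $|\langle X_l,\theta\rangle|>b+1$ is binomial. Its mean is
$$n(d/n)^{\varepsilon/2-o(1)}\ge nd^{\varepsilon/5}.$$
Apply the Chernoff bound on a $(1/d)$-net of the sphere with at most $(3d)^n$ points. With probability tending to one, all columns have norm at most $d$. Therefore *every* unit $\theta$ has at least $Mk$ indices $l\notin S$ with $|\langle X_l,\theta\rangle|>b$, where $M=d^{\varepsilon/5}/2$.

Also, $\|X_S\|\le(1+o(1))(\sqrt n+\sqrt k)$ with probability tending to one. So every unit $\theta$ has at most $\|X_S\|^2/b^2\le m$ indices $i\in S$ with $|\langle X_i,\theta\rangle|\ge b$.

The claim is trivial for $w=0$. Otherwise, normalize the vector $\theta$ of Definition 2. Let $a$ be the smallest $|w_l|$ among the indices $l\notin S$ found above. All but at most $m$ coordinates of $S$ satisfy $|w_i|\le a$; call this set $S'$. Then
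$$\|w-w^\star\|^2\ge\sum_{i\in S'}\Big(Ma^2+(|w_i^\star|-a)_+^2\Big)\ge\frac M{M+1}\sum_{i\in S'}(w_i^\star)^2 .$$
Since $M\to\infty$, the theorem follows. ∎

**Proof of Corollary 2.** Summing the geometric series gives
$$s=\frac q{q-1}=\frac k{\log(1+P)}+O(1),\qquad\sum_{i>m}|w^\star|^2_{(i)}=(1+P)q^{-m}-1\quad(m\le k).\tag{15}$$

(a) Place the magnitudes at uniformly random positions. Each $y_j$ has variance $1+P$, so
$$I(S;y\mid X)\le\tfrac n2\log(1+P).$$
Since $\log\binom dk=(1-o(1))k\log d$, Fano's inequality gives an error probability of at least $1-a-o(1)$.

For $a>1$, choose $\varepsilon$ with $1+5\varepsilon<a$. Take $B=n\log^6d$, $\Lambda=\log(dB^7)=(1+o(1))\log d$, and the largest $\alpha$ allowed by (1). Then (1) holds and $k+s\log n+\Lambda^4=o(n)$. So (2) holds, and Theorem 1 applies.

In Theorem 3, $m=(1+\varepsilon+o(1))as<k$. Hence $q^{-m}\to e^{-(1+\varepsilon)a}$. The lower bound follows from (15), since $\varepsilon$ can be taken arbitrarily small.

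(b) Take $\varepsilon=1/10$ and the same formulas for the parameters. Now $s=O(k/\log d)$ and $\Lambda=O(\log d)$, so (2) holds for large $C'$. Theorem 1 and Lemma 1(b) give squared error $O(1)$, while $P=d$. In Theorem 3, $m=O(k/\log d)$. Thus $q^{-m}$ is bounded below by a positive constant, and (15) completes the proof. ∎
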